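# When Is the Optimal Denoiser Partially Linear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoiser is partially linear if, for each clean image, it responds to the noise affinely up to a small residual. We determine the image distributions whose minimum mean square error denoiser has this property under white Gaussian noise. The residual is small if and only if the images can be divided into classes such that the noisy images of each class are nearly Gaussian and the optimal denoiser nearly equals the Wiener filter of the class. The equivalence holds at any single noise level, for every distribution with finite variance, with polynomial bounds per pixel that do not depend on the image size. When the linear part does not amplify noise, the squared distance to class-wise Wiener filtering is at most the cube root of the residual variance, up to a logarithmic factor. The exponent $1/3$ is optimal.

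## I. Introduction

Good image denoisers are nonlinear, because they must adapt to edges and textures. Ke and Schönlieb [1] observed that this nonlinearity concerns the image much more than the noise. For a noisy image $y=x+n$ they write

$$R(y)=g(x)+L_xn+e, \tag{1}$$

where $g$ is arbitrary and the matrix $L_x$ may depend on $x$. They call $R$ *partially linear* if the residual $e$ has small variance, and they show how to train such denoisers without clean images.

This approach targets the best partially linear denoiser. It is therefore important to know when the best of all denoisers, $\mathbb E(x\mid y)$, is partially linear. The evidence in [1] is numerical, and covers constant patches and some standard denoisers.

One sufficient condition is easy to see. If the images fall into classes and the optimal denoiser acts on each class as its Wiener filter, then (1) holds with a small residual. The definition appears to allow much more, since it asks for no regularity of $g$ or $L_x$, and for no relation between $L_x$ and any covariance matrix.

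In this work, we prove that the sufficient condition is also necessary, and that the classes can be chosen nearly Gaussian. The main difficulty is the dimension. Two clean images that explain the same observation can be far apart, so that their noisy versions have almost disjoint distributions. The two affine maps in (1) then cannot be compared directly. We compare them through a sample from the posterior, and we assemble them into classes using information inequalities.

## II. Related work

### A. Partially linear and piecewise linear denoisers

Partial linearity was introduced in [1] and used again in [2]. Gaussian mixture models and class-wise Wiener filters are long-standing tools in image restoration [3], [4]. The locally linear behavior of trained networks is studied in [5]. Chen et al. [6] derive a local linearity estimate for the posterior mean by *assuming* a mixture of low-rank Gaussians. We address the converse direction, with no model for the data.

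### B. Linear estimation and decompositions of measures

The conditional mean is affine only for Gaussian signals (see, e.g., [7]). The closest quantitative result we know is due to Calmon, Polyanskiy and Wu [8, Lemma 4]. It states that a scalar signal is nearly Gaussian if a *single* affine estimator is nearly optimal. In (1) the affine map varies arbitrarily with the signal, and the dimension is unrestricted.

Decompositions into nearly Gaussian components are known under low gradient complexity [9] and under a small log-Sobolev deficit [10, Theorem 6]. There the components are compared with translates of one fixed Gaussian. Here their covariances vary and have to be constructed.

We borrow several devices. Forming classes from Gaussian side information comes from Eldan [11] and El Alaoui and Montanari [12]. Exchanging the signal with a posterior sample is the Nishimori identity. Rotating one Gaussian vector into another is due to Maurey and Pisier [13].

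## III. The proposed characterization

We consider $y=x+n$ in $\mathbb R^m$ under two assumptions:

- **(A1)** $\mathbb E\|x\|^2<\infty$.
- **(A2)** $n\sim N(0,\sigma^2I)$ is independent of $x$.

Let $R(y):=\mathbb E(x\mid y)$. As in [1, Remark 1], choose $g(x)$ and $L_x$ in (1) by least squares given $x$, and put

$$\delta:=\frac{\mathbb E\|e\|^2}{m\sigma^2}.$$

Let $\delta_1\ge\delta$ be the same quantity when the fit is restricted to matrices of operator norm at most $1$.

A *label* is a random vector $v$ such that $n$ is independent of $(x,v)$. It represents the image distribution as a mixture of classes. Let $\mu_v$ and $\Sigma_v$ be the mean and covariance of the conditional law $P_{y|v}$. The Wiener filter of the class is

$$W_v(y):=y-\sigma^2\Sigma_v^{-1}(y-\mu_v).$$

We measure its distance from $R$, and the distance of the classes from Gaussians, by

$$\Delta(v):=\frac{\mathbb E\|R(y)-W_v(y)\|^2}{m\sigma^2},\qquad \Gamma(v):=\frac{\mathbb E\,\mathrm{KL}\big(P_{y|v}\,\|\,N(\mu_v,\Sigma_v)\big)}{m}.$$

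Write $\Delta^*:=\inf_v\Delta(v)$ and $\omega(t):=\big(t(1+\log\frac1t)\big)^{1/3}$, with $\omega(0)=0$. The letter $C$ denotes absolute constants.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) Every label satisfies $\delta\le\delta_1\le\Delta(v)$.*

*(b) Some label satisfies $\Delta(v)+\Gamma(v)\le C\,\omega(\delta)^{1/6}$.*

**Theorem 2.** *Under (A1) and (A2),*

$$\delta_1\le\Delta^*\le C\,\omega(\delta_1).$$

*If $x$ is log-concave, then $\delta_1=\delta$. The exponent $1/3$ in $\omega$ cannot be increased, even for log-concave $x$ and $m=1$.*

**Remark 1.** The label $v=x$ has $\Gamma=0$, but its $\Delta$ is the whole normalized mean square error. Theorem 1 makes both quantities small even when this error is of order one.

**Remark 2.** The class can be selected from the noisy image. If $v'$ is drawn from the law of $v$ given $y$, then $(y,v')$ and $(y,v)$ have the same law. Thus $W_{v'}(y)$ approximates $R(y)$ equally well.

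### A. Preliminaries

By scaling we take $\sigma=1$. Matrix norms are Frobenius norms unless stated otherwise, and $\|a\|_Q^2:=\langle a,Qa\rangle$. We write $h$ for differential entropy and $\mathcal I$ for mutual information. The symbols $z,z',\dots$ denote fresh independent standard Gaussian vectors.

Let $p$ be the density of $y$. Then $R(y)=y+\nabla\log p(y)$ and $\nabla R(y)=\mathrm{Cov}(x\mid y)$, and both have polynomial growth. Gaussian integration by parts gives $L_x=\mathbb E(\nabla R(y)\mid x)\succeq0$. Hence $\mathcal J_0:=\mathbb E\|R(y)-x\|^2$ satisfies

$$\mathcal J_0=\mathbb E\operatorname{tr}L_x=\mathbb E\|g(x)-x\|^2+\mathbb E\|L_x\|^2+\delta m=m-\mathbb E\|R(y)-y\|^2. \tag{2}$$

Applying scalar functions to eigenvalues, define

$$A_x:=\min(L_x,I),\qquad \Lambda_x:=(L_x-I)_+,\qquad M_x:=(I+L_x)^{-1}.$$

Then $\delta_1m=\delta m+\mathbb E\|\Lambda_x\|^2\le m$. If $x$ is log-concave, so is $p$, and then $L_x\preceq I$ and $\delta_1=\delta$.

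Given $(x,v)$, the vector $W_v(y)$ is affine in $n$, with linear part $0\preceq I-\Sigma_v^{-1}\preceq I$. This proves Theorem 1(a) and the lower bound in Theorem 2. If $\delta=0$, then $R$ is affine, $p$ is Gaussian, and a constant label has $\Delta=\Gamma=0$. From now on, $\delta>0$.

We use the following standard facts, often conditionally.

- **(F1)** A density $\exp(-V)$ with $\nabla^2V\succeq I$ has covariance at most $I$ [14].
- **(F2)** If $Y=\sqrt sU+z$, then $\mathcal I(U;Y)\ge\frac s2\mathbb E\|U-\mathbb E(U\mid Y)\|^2$. This follows from the I-MMSE formula [15] and monotonicity of the error in $s$.
- **(F3)** If $Y=U+\sqrt tz$ has density $q$, then $h(Y)-h(U)\ge\frac t2\mathbb E\|\nabla\log q(Y)\|^2$. This follows from de Bruijn's identity and monotonicity of Fisher information [16].
- **(F4)** If $\gamma=N(\mu,Q^{-1})$ and $Q\succeq\kappa I$, then $\mathrm{KL}(q\|\gamma)\le\frac1{2\kappa}\mathbb E_q\|\nabla\log(q/\gamma)\|^2$ [17].
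- **(F5)** A scalar $k$-Lipschitz function is $k$-Lipschitz on symmetric matrices in the Frobenius norm.
- **(F6)** For any laws $q,\gamma$, one has $\mathbb E_qF\le\mathrm{KL}(q\|\gamma)+\log\mathbb E_\gamma\exp F$.

If $q$ has mean $\bar q$, then (F6) with linear $F$ gives

$$\|\bar q-\mu\|_Q^2\le2\,\mathrm{KL}\big(q\|N(\mu,Q^{-1})\big). \tag{3}$$

Expanding the Gaussian density and using (3), we obtain

$$\mathrm{KL}\big(q\|N(\mu',Q^{-1})\big)\le2\,\mathrm{KL}\big(q\|N(\mu,Q^{-1})\big)+\|\mu-\mu'\|_Q^2. \tag{4}$$

### B. An auxiliary posterior sample

Let $x'$ be drawn from the law of $x$ given $y$, conditionally independently of all other variables. Put $n':=y-x'$ and $e':=R(y)-g(x')-L_{x'}n'$. The triples $(x,y,x')$ and $(x',y,x)$ have the same law.

We first show that the linear parts at $x$ and $x'$ nearly agree.

**Lemma 3.** *The matrix $S:=\mathrm{Cov}(y\mid x,x')$ satisfies $0\prec S\preceq I$, and*

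$$\mathbb E\|S-M_x\|^2\le\delta m,\qquad \mathbb E\|M_x-M_{x'}\|^2\le4\delta m.$$

*Proof.* Given $(x,x')$, the density of $y$ is proportional to

$$\exp\big(-\tfrac12\|y-x\|^2-\tfrac12\|y-x'\|^2\big)/p(y).$$

Its logarithm has gradient $x+x'-y-R(y)$ and Hessian at most $-I$. So $S\preceq I$ by (F1).

Let $\bar y$ be the mean of this density. Integration by parts gives $\mathbb E[(y+R(y))(y-\bar y)^T\mid x,x']=I$. Substituting (1), we get

$$(I+L_x)S+\mathbb E[e(y-\bar y)^T\mid x,x']=I.$$

Since $S\preceq I$, the second term has squared norm at most $\mathbb E(\|e\|^2\mid x,x')$. Multiplying by $M_x\preceq I$ proves the first bound. The second follows by symmetry and the triangle inequality. ∎

The next label nearly determines the linear part, while revealing little about the noise $n'$.

**Lemma 4.** *Let $\eta=\omega(\delta)$ or $\eta=\omega(\delta_1)$. There is a label $w$ with*

$$\mathcal I(w;y\mid x')\le3\eta m,\qquad \mathbb E\|M_x-\mathbb E(M_x\mid w)\|^2\le3\eta^2m.$$

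*Proof.* Let $s:=\eta^{-2}(1+\log\frac1\eta)$. Since $t\le\omega(t)\le1$ on $(0,1]$, we have $s\delta\le\eta$. With $Z$ an independent matrix of standard Gaussian entries, take

$$w=(w_1,w_2):=(x+\eta^{-1/2}z,\ \sqrt sM_x+Z).$$

Compare the law of $w$ given $x$ with the same Gaussian channel applied to $x'$. As $\mathbb E\|x-x'\|^2=2\mathcal J_0\le2m$, this gives

$$\mathcal I(w;y\mid x')\le\mathcal I(w;x\mid x')\le\tfrac\eta2\mathbb E\|x-x'\|^2+\tfrac s2\mathbb E\|M_x-M_{x'}\|^2\le3\eta m.$$

Next, $\mathcal I(w_2;x\mid w_1)\le\mathcal I(y;x\mid w_1)+\mathcal I(w_2;x\mid y,w_1)$. The first term is at most

$$h(y-w_1)-h(n)=\tfrac m2\log(1+1/\eta).$$

The second is at most

$$\tfrac s2\mathbb E\|M_x-\mathbb E(M_x\mid y)\|^2=\tfrac s4\mathbb E\|M_x-M_{x'}\|^2\le\eta m.$$

Applying (F2) given $w_1$ bounds the mean square error of $M_x$ by $\frac ms(\log(1+1/\eta)+2\eta)\le3\eta^2m$. ∎

Put $A:=\mathbb E(A_x\mid w)$. We have $A_x=f(M_x)$, where $f(t):=\min(1/t-1,1)$ is $4$-Lipschitz on $(0,1]$. Since $\delta\le\eta^3$, Lemmas 3 and 4 and (F5) give

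$$\mathbb E\|A_x-A\|^2+\mathbb E\|A_{x'}-A\|^2\le C\eta^2m. \tag{5}$$

We also rewrite (1) as

$$R(y)-Ay=g(x)-Ax+(A_x-A)n+\Lambda_xn+e. \tag{6}$$

The same identity holds with $(x',n',e')$ on the right.

The vector $n'$ is standard Gaussian, but it is not independent of $(x',w)$. We only know that $\mathcal I(x',w;n')=\mathcal I(w;y\mid x')$ is small. The following lemma handles this situation.

**Lemma 5.** *Let $\xi\sim N(0,I)$ and $\mathcal I(G;\xi)\le H$. Let the vector $b$ and the matrices $B,D$ be square integrable functions of $G$, with $B$ symmetric and $-I\preceq B\preceq I$.*

*(a) For $0<\lambda\le1/4$,*

$$\mathbb E[\langle b+B\xi,\xi\rangle-\operatorname{tr}B]\le H/\lambda+2\lambda\,\mathbb E(\|b\|^2+\|B\|^2).$$

*In particular, $\mathbb E\langle B\xi,\xi\rangle\le4H+\frac32\mathbb E\operatorname{tr}B$ when $B\succeq0$.*

*(b) If $u=b+D\xi+r+\tau z$, where $z$ is independent of $(G,\xi,r)$, then*

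$$h(u\mid G)-h(\tau z)\le2\,\mathbb E\log\det(I+DD^T/\tau^2)+4H+\mathbb E\|r\|^2/\tau^2.$$

*Proof.* For a scalar standard Gaussian $\xi$ and $|\lambda\beta|\le1/4$,

$$\log\mathbb E\exp\big(\lambda b\xi+\lambda\beta(\xi^2-1)\big)=-\lambda\beta-\tfrac12\log(1-2\lambda\beta)+\frac{\lambda^2b^2}{2(1-2\lambda\beta)}\le2\lambda^2(\beta^2+b^2).$$

Diagonalizing $B$ and applying (F6) given $G$ proves (a).

For (b), let $\Xi:=\tau^2I+DD^T$ and $B:=D^T\Xi^{-1}D$. Bounding $h(u\mid G)$ by the cross-entropy with $N(b,\Xi)$ gives

$$h(u\mid G)-h(\tau z)\le\tfrac12\mathbb E\log\det(\Xi/\tau^2)+\mathbb E\langle B\xi,\xi\rangle+\mathbb E\|r\|^2/\tau^2.$$

Now $0\preceq B\preceq I$ and $\operatorname{tr}B\le\log\det(\Xi/\tau^2)$, so (a) completes the proof. ∎

### C. Linear parts that do not amplify noise

*Proof of the upper bound in Theorem 2.* Take $\eta=\omega(\delta_1)$, so that $\delta_1\le\eta^3$. We enlarge the label by a noisy version of the offset in (6):

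$$u:=g(x)-Ax+\sqrt\eta\,z,\qquad v:=(w,u).$$

By (5) and (6),

$$\mathbb E\|R(y)-Ay-u\|^2\le C\eta m. \tag{7}$$

First, we show that $v$ still reveals little about $n'$. The two versions of (6) give

$$u=g(x')-Ax'+(A_{x'}-A)n'+r+\sqrt\eta\,z,$$

where $r:=(\Lambda_{x'}n'+e')-(\Lambda_xn+e)-(A_x-A)n$ has $\mathbb E\|r\|^2\le C\eta^2m$. Apply Lemma 5(b) with $G=(x',w)$ and $D=A_{x'}-A$, using $\log\det(I+DD^T/\eta)\le\|D\|^2/\eta$. We obtain

$$H:=\mathcal I(v;y\mid x')\le3\eta m+h(u\mid x',w)-h(\sqrt\eta\,z)\le C\eta m.$$

Second, we compare $Ay+u$ with the Wiener filter. The affine map $\varphi(y):=Ay+u-W_v(y)$ has a symmetric linear part $B$ with $-I\preceq B\preceq I$. Let $X:=\mathbb E\|\varphi(y)\|^2<\infty$. Since $\Sigma_v\succeq I$, we have $\mathbb E\|B\|^2\le X$. Since $\varphi(x')=\varphi(y)-Bn'$, Lemma 5(a) with $G=(x',v)$ gives $\mathbb E\|\varphi(x')\|^2\le5X+8H$.

The definition of $W_v$ gives $\mathbb E\langle\varphi(y),y-W_v(y)\rangle=\mathbb E\operatorname{tr}B$. Also, $y-R(y)=\mathbb E(n'\mid y,v)$. Hence, by Lemma 5(a) with $\lambda=1/48$,

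$$\mathbb E\langle\varphi(y),R(y)-W_v(y)\rangle=\mathbb E[\operatorname{tr}B-\langle\varphi(x')+Bn',n'\rangle]\le X/4+49H.$$

Finally, (7) gives $\mathbb E\langle\varphi(y),Ay+u-R(y)\rangle\le X/4+C\eta m$. Adding the last two inequalities yields $X\le C\eta m$. With (7), this proves $\Delta(v)\le C\eta$. ∎

### D. General linear parts and Gaussian classes

A small $\delta$ does not immediately exclude a few very large eigenvalues of $L_x$, which would make $\delta_1$ large. We therefore first read the offset from the noisy image. Fix $\eta:=\omega(\delta)$ and $\kappa:=\eta^{1/6}$, take the corresponding $w$ and $A$, and define

$$u:=R(y)-Ay+\kappa z,\qquad T:=x+\kappa^{-1/2}z'',\qquad B:=I-A,\qquad Q:=B+\kappa I.$$

Then $\kappa I\preceq Q\preceq2I$. This $u$ depends on $n$, so it is not a label. The next lemma shows that the dependence is weak.

**Lemma 6.** *Both $h(u\mid x,w)$ and $h(u\mid x',w)$ are at most $h(\kappa z)+C\kappa^4m$.*

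*Proof.* Let $P_x:=(I-2M_x)_+=\Lambda_x(2I+\Lambda_x)^{-1}$ and $P:=\mathbb E(P_x\mid w)$. Put

$$X:=\mathbb E\operatorname{tr}P_x\Lambda_x=\mathbb E\operatorname{tr}P_x(L_x-I).$$

Since $\Lambda_x\succeq2P_x$, we have $X\ge2\mathbb E\|P\|^2$. Lemma 4 gives $\mathbb E\|P_x-P\|^2\le12\eta^2m$, and (2) gives $\mathbb E\|L_x-I\|^2\le m$. Moreover,

$$\mathbb E\operatorname{tr}PL_x=\mathbb E\operatorname{tr}\big(P\,\mathrm{Cov}(x\mid y)\big)\le\mathbb E\langle Pn',n'\rangle.$$

Therefore, by Cauchy–Schwarz and Lemma 5(a) with $\lambda=1/4$,

$$X\le\mathbb E[\langle Pn',n'\rangle-\operatorname{tr}P]+C\eta m\le X/4+C\eta m.$$

So $X\le C\eta m$. For $t\ge0$,

$$\log(1+t^2/\kappa^2)\le\kappa^{-2}\log(1+t^2)\le3\kappa^{-2}t^2/(2+t).$$

It follows that $\mathbb E\log\det(I+\Lambda_x^2/\kappa^2)\le C\eta m/\kappa^2=C\kappa^4m$.

Apply Lemma 5(b) to the primed version of (6), with $G=(x',w)$, $D=\Lambda_{x'}$ and $r=(A_{x'}-A)n'+e'$. Here $\mathbb E\|r\|^2\le C\eta m$ by (5) and Lemma 5(a). This bounds $h(u\mid x',w)$. The unprimed case is the same, with $H=0$. ∎

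The next two propositions are proved in Appendix A. The first says that conditioning on $(w,u,T)$ makes $y$ nearly Gaussian. The second says that $u$ may be computed from an independent noisy copy of $x$, which turns it into a label.

**Proposition 7.** *With $\mu:=Q^{-1}(u+\kappa T)$,*

$$K:=\mathbb E\,\mathrm{KL}\big(P_{y|w,u,T}\,\|\,N(\mu,Q^{-1})\big)\le C\kappa m.$$

**Proposition 8.** *Let $\tilde y=x+\tilde n$, where $\tilde n$ is an independent copy of $n$. Put $\tilde u:=R(\tilde y)-A\tilde y+\kappa\tilde z$ and $\tilde\mu:=Q^{-1}(\tilde u+\kappa T)$. Then*

$$\mathbb E\|u-\tilde u\|^2\le C\kappa m,\qquad \mathbb E\,\mathrm{KL}\big(P_{y|w,\tilde u,T}\,\|\,N(\tilde\mu,Q^{-1})\big)\le C\kappa m.$$

*Proof of Theorem 1(b).* The vector $v:=(w,\tilde u,T)$ is a label. Let $\xi_i$ be the eigenvalues of $Y:=Q^{1/2}\Sigma_vQ^{1/2}$. The divergence in Proposition 8 equals

$$m\Gamma(v)+\tfrac12\mathbb E\|\tilde\mu-\mu_v\|_Q^2+\tfrac12\mathbb E\sum_i(\xi_i-1-\log\xi_i). \tag{8}$$

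All three terms are nonnegative, so each is at most $C\kappa m$. This bounds $\Gamma(v)$.

To bound $\Delta(v)$, put $F(y):=y+Q(\tilde\mu-y)$. Then

$$R(y)-F(y)=u-\tilde u-\kappa z-\kappa(T-y),$$

which has mean square at most $C\kappa m$. A direct calculation also gives

$$\mathbb E(\|F(y)-W_v(y)\|^2\mid v)=\|Q(\tilde\mu-\mu_v)\|^2+\operatorname{tr}Q(Y-2I+Y^{-1}).$$

We have $Q\preceq2I$, and $Q\preceq Y$ because $\Sigma_v\succeq I$. In an eigenbasis of $Y$, the trace is therefore at most

$$\sum_i\min(2,\xi_i)\frac{(\xi_i-1)^2}{\xi_i}\le C\sum_i(\xi_i-1-\log\xi_i).$$

By (8), $\mathbb E\|F(y)-W_v(y)\|^2\le C\kappa m$. Hence $\Delta(v)\le C\kappa$. ∎

## IV. Examples

Two scalar examples show that neither exponent in Theorem 2 can be improved.

### A. The lower bound is asymptotically attained

Let $\sigma=1$ and $x=\pm a$ with equal probabilities. Symmetry and (2) give $L_x=\mathcal J_0$. The identity $\mathcal J_0=\mathbb E[(x-R(y))x]$ gives $a-g(a)=\mathcal J_0/a$. Hence

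$$\delta=\mathcal J_0-(1+a^{-2})\mathcal J_0^2.$$

The label $v=x$ has $\Delta(v)=\mathcal J_0$, and $\mathcal J_0\to0$ as $a\to\infty$. Therefore $\Delta^*/\delta\to1$.

### B. The cube root is necessary

Let $x$ have the log-concave density $p_0(x)\propto\exp(-\sqrt{a^2+x^2})$, and let $p_\sigma$ be the density of $y$. Put $s_\sigma:=(\log p_\sigma)'$, so that $R(y)=y+\sigma^2s_\sigma(y)$.

The bounds $|p_0^{(k)}|\le C_ap_0$ for $k\le3$ are preserved by convolution. Thus $s_\sigma''$ is bounded uniformly in $\sigma$, and Taylor's theorem gives

$$\delta_1=\delta\le C'_a\sigma^6.$$

For any label, $\Delta(v)=\sigma^2\mathbb E(s_\sigma(y)-\ell)^2$, where $\ell:=-(y-\mu_v)/\Sigma_v$. Let $\beta_v^2:=\mathbb E[(\ell+\operatorname{sign}y)^2\mid v]$, and suppose $\beta_v\le1/2$.

Since $\mathbb E(\ell^2\mid v)=1/\Sigma_v$, we have $\Sigma_v\le4$. Since $\mathbb E(\ell\mid v)=0$, each sign of $y$ has conditional probability at least $1/4$. Hence $\mu_v^2\le4\Sigma_v\le16$. If in addition $|\ell+\operatorname{sign}y|\le1$, then $|y|\le|\mu_v|+\Sigma_v|\ell|\le12$. Two applications of Markov's inequality now give, for every label,

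$$\mathbb P(|y|>12)\le5\,\mathbb E(\ell+\operatorname{sign}y)^2.$$

Let $\sigma\to0$ and then $a\to0$. The left side tends to $\exp(-12)$. Since $s_\sigma(y)=\mathbb E(s_0(x)\mid y)$, we also have

$$\mathbb E(s_\sigma(y)+\operatorname{sign}y)^2\le\mathbb E(s_0(x)+\operatorname{sign}y)^2\to0.$$

Fix $a$ sufficiently small. By the triangle inequality, there are $c,c'>0$ such that, for all small $\sigma$,

$$\Delta^*\ge c\sigma^2\ge c'\delta^{1/3}.$$

This completes the proof of Theorem 2. ∎

## V. Conclusion

Under white Gaussian noise, the optimal denoiser is partially linear exactly when it is close to a class-wise Wiener filter on nearly Gaussian classes. The structural assumption of [1] thus leads back to the type of model used in [3], [4]. Theorem 1 also gives $\delta_1\le C\omega(\delta)^{1/6}$, so the linear part of such a denoiser can always be taken not to amplify noise.

The results have limitations. The labels are continuous, and we give no algorithm for learning them. Gaussianity is asserted for the noisy classes only. We do not know whether the logarithm in Theorem 2 is needed, and we do not claim that the exponent $1/18$ in Theorem 1 is optimal. The proofs use Gaussian noise throughout.

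## References

[1] R. Ke and C.-B. Schönlieb, "Unsupervised image restoration using partially linear denoisers," arXiv:2008.06164.

[2] R. Ke, "Deep variation prior: Joint image denoising and noise variance estimation without clean data," arXiv:2209.09214.

[3] D. Zoran and Y. Weiss, "From learning models of natural image patches to whole image restoration," *ICCV*, 2011.

[4] G. Yu, G. Sapiro and S. Mallat, "Solving inverse problems with piecewise linear estimators: From Gaussian mixture models to structured sparsity," *IEEE Trans. Image Process.*, 2012.

[5] S. Mohan, Z. Kadkhodaie, E. Simoncelli and C. Fernandez-Granda, "Robust and interpretable blind image denoising via bias-free convolutional neural networks," *ICLR*, 2020.

[6] S. Chen, H. Zhang, M. Guo, Y. Lu, P. Wang and Q. Qu, "Exploring low-dimensional subspaces in diffusion models for controllable image editing," arXiv:2409.02374.

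[7] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," arXiv:1004.3332.

[8] F. Calmon, Y. Polyanskiy and Y. Wu, "Strong data processing inequalities for input constrained additive noise channels," arXiv:1512.06429.

[9] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, 2018.

[10] R. Eldan, J. Lehec and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," arXiv:1903.04522.

[11] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, 2020.

[12] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," arXiv:2109.00709.

[13] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.* 1206, 1986.

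[14] H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.

[15] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[16] A. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, 1959.

[17] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

## Appendix A. Additional proofs for Section III

### Proof of Proposition 7

Write $V:=(w,u)$. Lemmas 4 and 6 give

$$\mathcal I(V;y\mid x)+\mathcal I(V;y\mid x')\le C\kappa^4m. \tag{9}$$

Let $\hat y:=y+\kappa z'$. We first prove the statement for $\hat y$, and then remove the added noise.

**I) Entropy growth.** Given $y$, the vector $x'$ is independent of $(x,V,\hat y)$. Hence $\mathcal I(x';y\mid\hat y,V)\ge\mathcal I(x';y\mid\hat y,V,x)$, that is,

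$$h(y\mid\hat y,V)\ge h(y\mid\hat y,V,x)+h(y\mid\hat y,V,x')-h(y\mid\hat y,V,x,x').$$

We have $\mathcal I(V;y\mid\hat y,x)\le\mathcal I(V;y\mid x)$, and likewise for $x'$. By (9), each of the first two terms on the right is therefore at least

$$h(y\mid\hat y,x)-C\kappa^4m=h(\kappa z')-\tfrac m2\log(1+\kappa^2)-C\kappa^4m.$$

Given $(x,x')$, the best affine estimate of $y$ from $\hat y$ has error covariance $(S^{-1}+\kappa^{-2}I)^{-1}$. Thus

$$h(y\mid\hat y,V,x,x')\le h(\kappa z')-\tfrac12\mathbb E\log\det(I+\kappa^2S^{-1}).$$

Now $S^{-1}\succeq I+f(S)$ and $0\preceq f(S)\preceq I$. Lemma 3 and (F5) give $\mathbb E\operatorname{tr}f(S)\ge\mathbb E\operatorname{tr}A-4\sqrt\delta\,m$. As $\sqrt\delta\le\kappa^2$, it follows that

$$\mathbb E\log\det(I+\kappa^2S^{-1})\ge\kappa^2(m+\mathbb E\operatorname{tr}A)-C\kappa^4m.$$

Combining these bounds,

$$h(\hat y\mid V)-h(y\mid V)=h(\kappa z')-h(y\mid\hat y,V)\le\tfrac{\kappa^2}2\mathbb E\operatorname{tr}B+C\kappa^4m. \tag{10}$$

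**II) The conditional score is nearly affine.** Let $\rho$ be the gradient of the log-density of $\hat y$ given $V$. By (F3) and (10),

$$\mathbb E\|\rho(\hat y)\|^2\le\mathbb E\operatorname{tr}B+C\kappa^2m.$$

Define $\ell(a):=u-Ba$. Then $\ell(y)=R(y)-y+\kappa z$ and $\ell(\hat y)=\ell(y)-\kappa Bz'$. By (2) and $L_x\succeq A_x$,

$$\mathbb E\|\ell(\hat y)\|^2\le m-\mathbb E\operatorname{tr}L_x+2\kappa^2m\le\mathbb E\operatorname{tr}B+2\kappa^2m.$$

Integration by parts gives $\mathbb E\langle\rho(\hat y),\ell(\hat y)\rangle=\mathbb E\operatorname{tr}B$. Consequently $\mathbb E\|\rho(\hat y)-\ell(\hat y)\|^2\le C\kappa^2m$.

Let $\hat T:=\hat y+\kappa^{-1/2}z''$. The log-density of $\hat y$ given $(V,\hat T)$ has gradient $\rho(\hat y)+\kappa(\hat T-\hat y)$. For $\hat\gamma:=N(Q^{-1}(u+\kappa\hat T),Q^{-1})$, the corresponding gradient is $\ell(\hat y)+\kappa(\hat T-\hat y)$. So (F4) gives

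$$\hat K:=\mathbb E\,\mathrm{KL}(P_{\hat y|V,\hat T}\,\|\,\hat\gamma)\le C\kappa m.$$

**III) Removing the added noise.** Writing out both divergences gives $K-\hat K=E_1+E_2$, where

$$E_1:=h(\hat y\mid V,\hat T)-h(y\mid V,T),$$

$$2E_2:=\mathbb E\|\ell(y)-\kappa n+\sqrt\kappa z''\|_{Q^{-1}}^2-\mathbb E\|\ell(y)-\kappa Bz'+\sqrt\kappa z''\|_{Q^{-1}}^2.$$

By the chain rule,

$$E_1=[h(\hat y\mid V)-h(y\mid V)]+[h(\kappa^{-1/2}z'')-h(T\mid y,V)]+[h(T\mid V)-h(\hat T\mid V)].$$

The first bracket is at most $C\kappa^2m$ by (10), and the second is nonpositive. Since $h(\hat T\mid V)\ge h(\hat T\mid V,n,z')=h(T\mid V,n)$, the third is at most

$$\mathcal I(T;n\mid V)\le\mathcal I(x,V;n)=\mathcal I(V;y\mid x)\le C\kappa^4m.$$

For $E_2$, recall that $Q$ depends only on $w$ and that $n$ is independent of $(x,w)$. Hence

$$E_2\le\kappa\,\mathbb E\operatorname{tr}Q^{-1}(I-L_x)+\tfrac{\kappa^2}2\mathbb E\operatorname{tr}Q^{-1}\le\kappa\,\mathbb E\operatorname{tr}Q^{-1}B+\tfrac12\kappa m\le\tfrac32\kappa m.$$

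Therefore $K\le C\kappa m$. ∎

### Proof of Proposition 8

We rotate $n$ into $\tilde n$ in $N:=30$ steps. The conditional entropy between two offsets obeys a triangle inequality, yet it is comparable to their *squared* distance. Along a smooth path, both can hold only if the distance is small.

Let $G:=(w,T)$. For $0\le j\le N$, put $\theta_j:=j\pi/(2N)$ and

$$n_j:=n\cos\theta_j+\tilde n\sin\theta_j,\qquad y_j:=x+n_j,\qquad u_j:=R(y_j)-Ay_j+\kappa z_j,$$

where the $z_j$ are independent, $z_0=z$ and $z_N=\tilde z$. Let $\mu_j:=Q^{-1}(u_j+\kappa T)$ and $\gamma_j:=N(\mu_j,Q^{-1})$. Each $(x,G,y_j,u_j)$ has the law of $(x,G,y,u)$. Define

$$H_{ij}:=h(u_j\mid u_i,G)-h(\kappa z),\qquad d_{ij}:=\mathbb E\|\mu_i-\mu_j\|_Q^2=\mathbb E\|u_i-u_j\|_{Q^{-1}}^2$$

for $i\ne j$. Since $h(u_i\mid G)=h(u_j\mid G)$, we have $H_{ij}=H_{ji}$.

**I) Distances.** Let $a:=\mathbb E\|Q^{-1/2}(L_x-A)\|^2$, which is finite by (2). With $e_j$ the residual in (1) at $y_j$,

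$$u_i-u_j=(L_x-A)(n_i-n_j)+e_i-e_j+\kappa(z_i-z_j).$$

Given $(x,G)$, each $e_j$ is orthogonal to all affine functions of $(n,\tilde n)$. Therefore

$$0\le d_{ij}-2\big(1-\cos(\theta_i-\theta_j)\big)a\le(4\delta+2\kappa^2)m/\kappa\le6\kappa m. \tag{11}$$

**II) Entropy is bounded by distance.** Draw $y^*$ from $P_{y_j|G,u_j}$, conditionally independently of $u_i$. Then

$$h(u_j\mid y^*,u_i,G)\le h(u_j\mid y^*,G)=h(u_j\mid y_j,G)=h(\kappa z).$$

Since $\gamma_i$ depends only on $(G,u_i)$, we obtain from (4) that

$$H_{ij}\le\mathcal I(u_j;y^*\mid u_i,G)\le\mathbb E\,\mathrm{KL}(P_{y_j|G,u_j}\,\|\,\gamma_i)\le2K+d_{ij}.$$

The chain rule gives

$$h(u_N\mid u_0,G)+(N-1)h(\kappa z)\le h(u_1,\dots,u_N\mid u_0,G)\le\sum_{j<N}h(u_{j+1}\mid u_j,G).$$

Together with (11) and Proposition 7, this yields

$$H_{0N}\le\sum_{j<N}H_{j,j+1}\le\frac{\pi^2}{4N}\,a+C\kappa m. \tag{12}$$

**III) Distance is bounded by entropy.** Let $U:=(G,u_0,u_N)$, and let bars denote conditional means given $U$. We have $\mathcal I(u_N;y_0\mid G,u_0)\le H_{0N}$, and likewise with $0$ and $N$ exchanged. Thus

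$$\mathbb E\,\mathrm{KL}(P_{y_j|U}\,\|\,\gamma_j)\le K+H_{0N},\qquad j\in\{0,N\}. \tag{13}$$

By (3), $\mathbb E\|\bar y_j-\mu_j\|_Q^2\le2(K+H_{0N})$ for these $j$. By (3) and Lemma 6,

$$\mathbb E\|\bar n_j\|^2\le2\,\mathcal I(u_0,u_N;n_j\mid x,G)\le4\,[h(u\mid x,w)-h(\kappa z)]\le C\kappa^4m.$$

Since $\mu_0-\mu_N=(\mu_0-\bar y_0)+(\bar n_0-\bar n_N)+(\bar y_N-\mu_N)$, it follows that

$$d_{0N}\le12H_{0N}+C\kappa m. \tag{14}$$

Combining (11), (12) and (14), we get

$$2a\le d_{0N}\le\frac{3\pi^2}{N}\,a+C\kappa m.$$

As $3\pi^2<30$, the quantities $a$, $H_{0N}$ and $d_{0N}$ are all at most $C\kappa m$. The first claim follows from $\mathbb E\|u-\tilde u\|^2\le2d_{0N}$. For the second, convexity of the divergence, (4) and (13) give

$$\mathbb E\,\mathrm{KL}(P_{y|G,u_N}\,\|\,\gamma_N)\le\mathbb E\,\mathrm{KL}(P_{y_0|U}\,\|\,\gamma_N)\le2(K+H_{0N})+d_{0N}\le C\kappa m.\qquad∎$$
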